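# A Short Proof of Hölder Continuity for Parametric Generalized Vector Quasiequilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Peng's theorem (2012) on the Hölder continuity of the solution mapping of a set-valued vector quasiequilibrium problem. The theorem assumes Hölder continuous data, solvable scalarizations, cone-convexity, and a monotonicity-type inequality with a compatible exponent and a sufficiently large constant. One chain of inclusions treats both parameters together and gives the original constants and exponents, with no compactness argument. Two hypotheses are stated on the sets where the original proof uses them, which differ from the printed ones. Two examples show that the theorem is false if either correction is omitted.

## 1. Introduction

Vector equilibrium problems include vector variational inequalities and vector optimization problems as special cases. When the data depend on parameters, one wants to know how far the solutions can move, and Hölder estimates give a quantitative answer.

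For problems with a unique solution, Anh and Khanh [1–3] obtained such estimates in metric spaces, first for equilibrium problems and then for quasiequilibrium problems. Weak solutions of vector problems are usually not unique. Lee et al. [4] proved Hölder continuity of the solution set of a vector variational inequality. S. J. Li and X. B. Li [5] treated vector equilibrium problems by linear scalarization, and Hu [6] extended their result to quasiequilibrium problems. Peng [7, Theorem 3.6] considered quasiequilibrium problems with a set-valued objective. For later results based on nonlinear scalarization, see [8, 9].

The proof in [7] first establishes Hölder continuity of a scalarized objective. It then carries out a separate perturbation argument for each parameter. Finally, it passes to the vector problem through a scalarization lemma, whose proof is referred to [10], and a finite cover of a weak* compact base of the dual cone.

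The aim of this paper is a simpler proof. We compose the Hölder inclusions before scalarizing and keep only the resulting lower bound. This gives one inequality that contains both perturbation estimates. Since it holds on the same neighborhood for every scalarizing functional, no cover is needed. The only outside result used is the Hahn–Banach separation theorem.

Two underlying ideas are inherited. The monotonicity-type condition, and the device of testing one solution at a feasible point close to the other, come from the work of Anh and Khanh [1–3]. Following a weak solution by keeping its functional fixed is the method of [4–7]. Our contribution is the shorter argument and a correction of the statement. In [7], Hölder continuity and cone-convexlikeness in the test variable are imposed on the set of fixed points of the constraint mappings, whereas the proof needs them on the constraint sets. We impose them there, and we show that either printed version, taken literally, makes the theorem false.

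Section 2 describes the problem and fixes conventions. Section 3 contains the proof, its comparison with [7], and the two examples.

## 2. Preliminaries

Let $X,\Lambda,M$ be metric spaces, with every metric denoted by $d$, and let $Y$ be a real Hausdorff topological vector space. Let $C\subsetneq Y$ be a convex cone containing $0$, and let $e\in\operatorname{int}C$. This includes the setting of [7]. Put

$$
B_e^*=\{\xi\in Y^*:\xi\ge0\text{ on }C,\ \xi(e)=1\},\qquad [-e,e]=(-e+C)\cap(e-C). \tag{2.1}
$$

The set $[-e,e]$ is convex. Every $\xi\in B_e^*$ satisfies $\xi\ge-1$ on $[-e,e]$. It is also positive on $\operatorname{int}C$, since a nonzero linear functional has no local minimum.

Let $K:X\times\Lambda\rightrightarrows X$, and let $F:X\times X\times M\rightrightarrows Y$ have nonempty values. Write $E(\lambda)=\{x\in X:x\in K(x,\lambda)\}$. The problem is to find $x\in E(\lambda)$ such that

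$$
F(x,y,\mu)\cap(-\operatorname{int}C)=\emptyset\qquad\text{for all }y\in K(x,\lambda). \tag{PGVQEP}
$$

Its solution set is denoted by $S(\lambda,\mu)$. For $\xi\in B_e^*$, put $\varphi_\xi(x,y,\mu)=\inf\xi(F(x,y,\mu))$, which may equal $-\infty$. The set of $\xi$-solutions is

$$
S_\xi(\lambda,\mu)=\{x\in E(\lambda):\varphi_\xi(x,y,\mu)\ge0\text{ for all }y\in K(x,\lambda)\}. \tag{2.2}
$$

Since $\xi<0$ on $-\operatorname{int}C$, we have $S_\xi(\lambda,\mu)\subset S(\lambda,\mu)$.

Fix neighborhoods $U$ of $\lambda_0\in\Lambda$ and $V$ of $\mu_0\in M$, and set

$$
E=\bigcup_{\lambda\in U}E(\lambda),\qquad D=\bigcup_{x\in E,\ \lambda\in U}K(x,\lambda). \tag{2.3}
$$

Then $E\subset D$, with equality when $K$ does not depend on $x$.

*Definition 2.1.* A mapping $G:X\rightrightarrows Y$ is *$C$-convexlike* on $A\subset X$ if, for all $y_1,y_2\in A$ and $t\in[0,1]$, some $y_3\in A$ satisfies $tG(y_1)+(1-t)G(y_2)\subset G(y_3)+C$. In that case $G(A)+C$ is convex.

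*Remark 2.2.* We follow three conventions used in the proofs of [7].

(a) Functionals are normalized by $\xi(e)=1$, as in [7, (3.4)], although the definition printed there reads $\|\xi\|=1$.

(b) For subsets of $X$, the notation $A\subset A'+tB(0,1)$ means that each point of $A$ is at distance at most $t$ from some point of $A'$; see [7, (3.13), (3.34)]. In a normed space this is the usual meaning.

(c) The constants and neighborhoods in the hypotheses do not depend on the points or functionals involved; see [7, (3.1), (3.11)].

## 3. Main Results

We first record the standard separation step of linear scalarization (compare [10]).

**Lemma 3.1.** *If a nonempty convex set $A\subset Y$ does not meet $-\operatorname{int}C$, then some $\xi\in B_e^*$ is nonnegative on $A$. In particular, $B_e^*\neq\emptyset$.*

*Proof.* The separation theorem [11, Theorem 3.4(a)] states that, for disjoint nonempty convex sets $G,A$ with $G$ open, there are $\xi\in Y^*$ and $s\in\mathbb R$ such that $\xi<s$ on $G$ and $\xi\ge s$ on $A$. Take $G=-\operatorname{int}C$. This set is invariant under positive scaling, so $s\ge0$ and $\xi\le0$ on $G$. By continuity, $\xi\ge0$ on $C$. As $\xi\ne0$, we have $\xi(e)>0$, and we divide by $\xi(e)$. For the last assertion, take $A=\{0\}$. □

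The next theorem corresponds to [7, Theorem 3.3].

**Theorem 3.2.** *Let $\ell_1,\ell_2,m_1,m_2\ge0$ and $\alpha_1,\alpha_2,\gamma_1,\gamma_2,h,\beta>0$. Suppose that $S_\xi(\lambda,\mu)\neq\emptyset$ for all $\xi\in B_e^*$ and $(\lambda,\mu)\in U\times V$. Suppose also that the following hold for all $x,x'\in E$, $\lambda,\lambda'\in U$ and $\mu,\mu'\in V$:*

(i) $K(x,\lambda)\subset K(x',\lambda')+\big(\ell_1d^{\alpha_1}(x,x')+\ell_2d^{\alpha_2}(\lambda,\lambda')\big)B(0,1)$;

(ii) $F(x,y,\mu)\subset F(x,y,\mu')+m_1d^{\gamma_1}(\mu,\mu')[-e,e]$ *for all $y\in E$;*

(iii) $F(x,y,\mu)\subset F(x,y',\mu)+m_2d^{\gamma_2}(y,y')[-e,e]$ *for all $y,y'\in D$;*

(iv) $hd^\beta(x,y)\le d(\varphi_\xi(x,y,\mu),\mathbb R_+)+d(\varphi_\xi(y,x,\mu),\mathbb R_+)$ *for all $\xi\in B_e^*$ and $y\in E\setminus\{x\}$;*

(v) $\alpha_1\gamma_2=\beta$ *and* $\kappa:=h-2m_2\ell_1^{\gamma_2}>0$.

*Then, for all $\xi\in B_e^*$, $(\lambda_i,\mu_i)\in U\times V$ and $x_i\in S_\xi(\lambda_i,\mu_i)$, $i=1,2$,*

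$$
\kappa\, d^\beta(x_1,x_2)\le m_1d^{\gamma_1}(\mu_1,\mu_2)+2m_2\ell_2^{\gamma_2}d^{\alpha_2\gamma_2}(\lambda_1,\lambda_2), \tag{3.1}
$$

*and $d(x_1,x_2)\le\rho$, where*

$$
\rho=\Big(\frac{m_1}{\kappa}\Big)^{1/\beta}d^{\gamma_1/\beta}(\mu_1,\mu_2)+\Big(\frac{2m_2\ell_2^{\gamma_2}}{\kappa}\Big)^{1/\beta}d^{\alpha_2\gamma_2/\beta}(\lambda_1,\lambda_2). \tag{3.2}
$$

*Proof.* We may assume that $r:=d(x_1,x_2)>0$. Put

$$
p=m_1d^{\gamma_1}(\mu_1,\mu_2),\qquad q=m_2\ell_2^{\gamma_2}d^{\alpha_2\gamma_2}(\lambda_1,\lambda_2),\qquad t=q+m_2\ell_1^{\gamma_2}r^\beta .
$$

Starting from $x_2\in K(x_2,\lambda_2)$, use (i) to choose $u\in K(x_2,\lambda_1)$ with $d(x_2,u)\le\ell_2d^{\alpha_2}(\lambda_1,\lambda_2)$, and then $v\in K(x_1,\lambda_1)$ with $d(u,v)\le\ell_1r^{\alpha_1}$. By (iii) and $\alpha_1\gamma_2=\beta$,

$$
F(x_1,x_2,\mu_1)\subset F(x_1,u,\mu_1)+q[-e,e]\subset F(x_1,v,\mu_1)+t[-e,e]. \tag{3.3}
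$$

Since $x_1$ is a $\xi$-solution, $\xi\ge0$ on $F(x_1,v,\mu_1)$. Hence $\varphi_\xi(x_1,x_2,\mu_1)\ge-t$. Exchanging the two solutions leaves $t$ unchanged and gives $\varphi_\xi(x_2,x_1,\mu_2)\ge-t$, so $\varphi_\xi(x_2,x_1,\mu_1)\ge-t-p$ by (ii). Now (iv) at $\mu_1$ gives $hr^\beta\le 2t+p$, which is (3.1).

To get $r\le\rho$, choose $x_3\in S_\xi(\lambda_1,\mu_2)$ and apply (3.1) to both terms on the right of $r\le d(x_1,x_3)+d(x_3,x_2)$. □

*Remark 3.3.* The chain (3.3) replaces Lemma 3.1 of [7] and Steps 1 and 2 in the proof of Theorem 3.3 there. The final triangle inequality is the same as in [7]. No infima are subtracted, so their finiteness is not needed. The bound $\rho$ is exactly that of [7, (3.11)], and (3.1) is strictly sharper when $\beta>1$ and both terms of $\rho$ are positive.

In [7], condition (iii) is stated on $E$. It is nevertheless applied, in (3.17) and (3.23) of that paper, to points known only to lie in $D$. The following example shows that the condition on $E$ is not sufficient.

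*Example 3.4.* Let $X=Y=\Lambda=M=\mathbb R$, $C=\mathbb R_+$, $e=1$, $\lambda_0=\mu_0=0$ and $U=V=[-1,1]$. Then $B_e^*$ consists of the identity, and $S_\xi=S$. Define

$$
K(x,\lambda)=\Big\{\frac x4,\frac{x+3}4\Big\},\qquad
F(x,y,\mu)=\begin{cases}\{-1\},&|x-y|>7/8,\\ \{-|\mu|\},&(x,y)=(1,1/4),\\ \{0\},&\text{otherwise.}\end{cases} \tag{3.4}
$$

Here $E=\{0,1\}$. Take all exponents equal to $1$, $\ell_1=1/4$, $\ell_2=0$, $m_1=m_2=1$ and $h=2$. Conditions (i), (ii), (iv) and (v) hold, and (iii) holds for $y,y'\in E$. Being real and single-valued, $F(x,\cdot,\mu)$ is $C$-convexlike on every set. However, $S(\lambda,0)=\{0,1\}$, while $S(\lambda,\mu)=\{0\}$ for $\mu\neq0$. Thus Theorems 3.3 and 3.6 of [7] both fail if (iii) is assumed only on $E$.

We now prove the main theorem, which corresponds to [7, Theorem 3.6].

**Theorem 3.5.** *In addition to the hypotheses of Theorem 3.2, suppose that*

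(vi) *for all $(\lambda,\mu)\in U\times V$ and $x\in E(\lambda)$, the set $F(x,K(x,\lambda),\mu)+C$ is convex, as is the case when $F(x,\cdot,\mu)$ is $C$-convexlike on $K(x,\lambda)$.*

*Then $S$ has nonempty values on $U\times V$ and, for all $(\lambda_1,\mu_1),(\lambda_2,\mu_2)\in U\times V$,*

$$
S(\lambda_1,\mu_1)\subset S(\lambda_2,\mu_2)+\rho\,B(0,1), \tag{3.5}
$$

*where $\rho$ is given by (3.2).*

*Proof.* Nonemptiness follows from $B_e^*\ne\emptyset$ and $\emptyset\ne S_\xi(\lambda,\mu)\subset S(\lambda,\mu)$.

Let $x_1\in S(\lambda_1,\mu_1)$. Since $C+\operatorname{int}C\subset\operatorname{int}C$, the nonempty convex set $F(x_1,K(x_1,\lambda_1),\mu_1)+C$ does not meet $-\operatorname{int}C$. By Lemma 3.1, $x_1\in S_\xi(\lambda_1,\mu_1)$ for some $\xi\in B_e^*$. Choose $x_2\in S_\xi(\lambda_2,\mu_2)\subset S(\lambda_2,\mu_2)$. Theorem 3.2 gives $d(x_1,x_2)\le\rho$. □

*Remark 3.6.* Theorem 3.5 compares with [7, Theorem 3.6] as follows.

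(a) Inclusion (3.5) is [7, (3.31)], with the same constants and exponents. It holds on the whole neighborhood where the hypotheses hold, and the point $x_2$ also satisfies (3.1).

(b) The proof uses no topology on $B_e^*$, so weak* compactness and the finite cover are not needed.

(c) The two corrections make no difference in either example of [7]. There $D=E=[0,1]$, and (vi) is automatic because $Y=\mathbb R$ and $C=\mathbb R_+$.

In place of (vi), the statement in [7] asks for $C$-convexlikeness on $E$. This property does not pass to subsets, and our last example shows that it is not sufficient, even when $D=E$.

*Example 3.7.* Let $X=\Lambda=M=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$, $\lambda_0=\mu_0=0$ and $U=V=[-1,1]$. For arguments in $[-1,1]$, put $s=\max\{|\mu|,-y\}\in[0,1]$ and

$$
K(x,\lambda)=[\lambda,1],\qquad F(x,y,\mu)=(y-x)\{(1,s),(s,1)\}. \tag{3.6}
$$

Extend $K$ and $F$ by replacing each argument with its nearest point in $[-1,1]$. Then $D=E=[-1,1]$.

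Take all exponents equal to $1$. Conditions (i)–(iii) hold with $\ell_1=0$, $\ell_2=1$, $m_1=2$ and $m_2=3$. Each $\xi\in B_e^*$ has nonnegative coordinates, one of which is at least $1/2$. Therefore $\varphi_\xi(x,y,\mu)\le-(x-y)/2$ for $y<x$ in $E$, and (iv) and (v) hold with $h=1/2$. Also $\lambda\in S_\xi(\lambda,\mu)$ for every $\xi$.

For $x,y\in E$, every coordinate of every point of $F(x,y,\mu)$ is at least $-(1+x)$, and $F(x,-1,\mu)=\{-(1+x)e\}$. So $F(x,\cdot,\mu)$ is $C$-convexlike on $E$, with $y_3=-1$ in Definition 2.1. Thus all hypotheses of [7, Theorem 3.6] hold.

For $\mu=0$ and $y\in[0,1]$, each point of $F(x,y,0)$ has a zero coordinate. For $0<|\mu|\le1$ and $0<x\le1$, the set $F(x,0,\mu)$ contains $-x(1,|\mu|)\in-\operatorname{int}C$. Consequently,

$$
S(0,0)=[0,1],\qquad S(0,\mu)=\{0\}\quad(0<|\mu|\le1), \tag{3.7}
$$

and (3.5) fails on every neighborhood of $(0,0)$.
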